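# A Condition Number Threshold for Block LU Factorization with Integer-Emulated Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelfattah, Dongarra, Fasi, Mikaitis, and Tisseur [arXiv:2506.11277] showed that the integer Ozaki scheme may need many slices to be componentwise accurate. Yet eight slices let block LU factorization pass the normwise HPL residual test on all their matrices. We study how far this good behavior extends. Let $u$ be the unit roundoff, and assume that there is no underflow or overflow. If exact partial pivoting has modest growth and no near ties, and the condition number is below $u^{-1/2}$ by a polynomial factor, then slices covering the working precision preserve the pivots and backward stability. The exponent $1/2$ is optimal, however many slices are used. For $u\le2^{-24}$, every number of slices, and every block size $b\ge2$, we construct a linear system on which the emulated solver, with the usual tie-breaking rules, has normwise backward error $1/25$. The matrix has entries in $\{0,\pm\frac12,\pm1,\pm2\}$ and condition number at most $640u^{-1/2}$. Conventional arithmetic factorizes it exactly, and small componentwise errors cause no growth. In binary64, one system with condition number below $5\times10^{10}$ defeats every choice from 4 to 145 INT8 slices.

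## 1. Introduction

Current accelerators multiply matrices of 8-bit integers far faster than binary64 matrices. The Ozaki scheme [11], in the integer form of Ootomo, Ozaki, and Yokota [10], exploits this gap. It converts both factors to block fixed-point form, cuts them into integer slices, and multiplies the slices exactly.

Abdelfattah et al. [1] bounded the componentwise error of this scheme. Their bound calls for a number of slices that grows with the logarithm of the dynamic range of the operands. Data-dependent rules with componentwise guarantees are also given in [3], [13].

Gaussian elimination, however, is usually judged by a normwise residual, as in the HPL benchmark. Demmel and Higham [6] showed that normwise accurate products give block LU factorization a backward error bound of the usual form, proportional to the growth factor. The experiments in [1, sect. 5.2] point the same way: with eight slices per operand, every matrix in a collection of numerically nonsingular test problems passed. One might therefore hope that a fixed number of slices is as safe as conventional arithmetic for any system that is not close to singular.

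We show that this is false, and we identify the power of $u$ at which it becomes false.

First, we give a sufficient condition for the emulated factorization to follow the exact one (Theorem 4.1). Apart from factors depending on the order, the growth factor, and the margin by which the pivots are selected, it asks that $\kappa(A)^2(u+\varepsilon)$ be small, where $\varepsilon$ is the normwise accuracy of the products. Extra slices reduce the truncation error but leave the term $\kappa(A)^2u$.

Second, and this is the main result, we show that this term is a real obstruction (Theorem 5.1 and Corollary 5.2). Once $\kappa(A)^2u$ exceeds a constant, the rounding error committed on a small quantity can be amplified beyond the quantity itself. The process can be repeated as often as the exponent range allows, without increasing the bound on $\kappa(A)$. A truncation error far below $u$ can then destroy the solution.

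The closest earlier examples are those of Luszczek et al. [9], who make the HPL test fail experimentally for small numbers of slices. They use relatives of Wilkinson's matrix, whose growth is already present in exact arithmetic. Carson and Ma [4] choose the splitting adaptively in block LU factorization, using normwise or componentwise criteria, and Zhang [16] reports a loss of accuracy in blocked triangular inversion. We are not aware of an earlier example with bounded condition number and no exact growth that defeats an arbitrary number of slices.

## 2. Floating-point arithmetic and backward error

We use binary floating-point arithmetic with precision $p$, unit roundoff $u=2^{-p}$, and rounding to nearest with ties to even. The exponent range is unbounded, except in the discussion of binary64 in section 5.6. The *standard model* allows each operation any relative error of modulus at most $u$. We write $\gamma_n=nu/(1-nu)$.

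All unlabeled norms are $\infty$-norms, and $\kappa(A)=\|A\|\|A^{-1}\|$. The backward error of an approximate solution of the $n\times n$ system $Ax=f$ is
$$
\eta(\hat x)=\frac{\|A\hat x-f\|}{\|A\|\|\hat x\|+\|f\|}.
$$
As in [1], the *HPL measure* is $\eta(\hat x)/(2nu)$, and the test fails if this exceeds 16.

## 3. Block LU factorization with the Ozaki scheme

**The product.** Let $X$ have $b$ columns and $Y$ have $b$ rows. Let $\alpha_i$ be the smallest power of two larger than every modulus in row $i$ of $X$, and define $\beta_j$ likewise for column $j$ of $Y$. Zero rows and columns give zero results.

The binary expansions of $|x_{ik}|/\alpha_i$ and $|y_{kj}|/\beta_j$ are cut into slices of $t$ bits, and each slice inherits the sign of its entry. For INT8, $t=7$. We keep $s_L$ slices of $X$ and $s_U$ slices of $Y$; these numbers are called $s_A$ and $s_B$ in [1]. The scheme multiplies either all pairs of retained slices or only the pairs $(\ell,m)$ with $\ell+m\le\max(s_L,s_U)+1$. The integer products are computed and converted exactly, then added in floating-point arithmetic to give $\hat C\approx XY$. Our results cover both variants and any order of accumulation.

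We need two properties. Let $s=\min(s_L,s_U)$. The slice products that make up $x_{ik}y_{kj}$ all have the same sign, and the omitted ones have $\ell+m>s+1$. The omitted terms contribute at most $2^{-st}\alpha_i\beta_j$ for each $\ell\le s$, and at most that much for all $\ell>s$ together. Adding the accumulation error gives
$$
|\hat C-XY|_{ij}\le b\,\varepsilon\max_k|x_{ik}|\max_k|y_{kj}|,
\qquad \varepsilon=4(s+1)2^{-st}+\gamma_{s_Ls_U}. \tag{3.1}
$$

Next, suppose that the only nonzero entry in row $i$ of $X$ is a signed power of two $x_{ik}$. It lies in the first slice, which is multiplied by every retained slice of $Y$. Each partial sum is $x_{ik}$ times a selection of the bits of $y_{kj}$, so the accumulation is exact. Therefore
$$
\hat c_{ij}=x_{ik}\tilde y_{kj},\qquad
\tilde y_{kj}=y_{kj}\text{ truncated to a multiple of }2^{-s_Ut}\beta_j. \tag{3.2}
$$

**The solver.** We consider the algorithm in [1, sect. 5.2]. It factorizes a panel of $b$ columns with partial pivoting, obtains the block row $U_{12}$ by substitution, and replaces the trailing matrix by $A_{22}-L_{21}U_{12}$. Among pivot candidates of equal modulus it takes the first. Forward and back substitution, with any order of summation, then give $\hat x$.

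The *conventional* solver uses floating-point arithmetic throughout. The *emulated* solver differs only in computing $L_{21}U_{12}$ by the Ozaki scheme.

## 4. Error analysis

We first ask when emulation preserves the pivots and the growth. The ingredients are classical: a backward error analysis as in [6], and the quadratic sensitivity familiar from perturbation theory for LU factors [2], [14].

Let $A$ be nonsingular, with its rows ordered so that exact partial pivoting makes no interchanges. Suppose that all exact multipliers have modulus at most $\tau<1$. Let $S_k$ be the exact Schur complement after $k$ steps, and set
$$
\rho=\max_{0\le k<n}\frac{\|S_k\|}{\|A\|},\qquad \xi=n(nu+b\varepsilon).
$$
We assume that
$$
32\,\rho^2\kappa(A)^2\,\xi\le1-\tau. \tag{4.1}
$$

Suppose inductively that the first $k$ steps of the emulated factorization make no interchanges, and that the first $k$ rows of $\hat U$ have 1-norm at most $2\rho\|A\|$. We may regard a row of $U_{12}$ as computed when its pivot is chosen, because it does not depend on later steps.

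Consider a position $(i,j)$ with $\min(i,j)\le k+1$. Let $\hat z_{ij}$ be $\hat u_{ij}$ or $\hat l_{ij}\hat u_{jj}$ if the position has been processed. In column $k+1$ let it be the pivot candidate, and in row $k+1$ the value obtained if there is no interchange. Then
$$
\hat z_{ij}=a_{ij}-\sum_{m<\min(i,j)}\hat l_{im}\hat u_{mj}+e_{ij}.
$$
Apart from the error (3.1), each term undergoes at most $n$ roundings. Since $|\hat l_{im}|\le1$,
$$
|e_{ij}|\le\gamma_n|a_{ij}|+\bigl(\gamma_n+(1+\gamma_n)b\varepsilon\bigr)\sum_{m\le k}|\hat u_{mj}|.
$$
Set the other entries of $E$ to zero. Summing over $j$, and using $\gamma_n\le2nu\le1$ and $k\le n-1$, gives
$$
\|E\|\le4\rho\xi\|A\|. \tag{4.2}
$$

The values $\hat z_{ij}$ in row and column $k+1$ form the first row and column of the exact Schur complement $\tilde S_k$ of $A+E$. By (4.1) and (4.2), $\|A^{-1}\|\|E\|\le1/8$, so $A+E$ is nonsingular. The inverse of a Schur complement is a trailing block of the inverse matrix. Hence $\Delta=\tilde S_k^{-1}-S_k^{-1}$ satisfies $\|\Delta\|\le2\|A^{-1}\|^2\|E\|$, and
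$$
\tilde S_k=(I+S_k\Delta)^{-1}S_k,\qquad
\|S_k\Delta\|\le8\rho^2\kappa(A)^2\xi\le\frac{1-\tau}{4}.
$$
Each column of $S_k$ thus changes by at most $(1-\tau)/3$ times its norm. The leading entry of the first column remains strictly the largest in modulus, and $\|\tilde S_k\|\le\frac43\rho\|A\|$. This completes the induction.

At the end, $\hat L\hat U=A+E$ with $E$ satisfying (4.2). The substitutions add a backward error of norm at most $(2\gamma_n+\gamma_n^2)\|\hat L\|\|\hat U\|\le6n^2u\rho\|A\|$ [7, Thm. 8.5]. We have proved the following.

**Theorem 4.1.** *Suppose that exact partial pivoting on the nonsingular matrix $A$ has multipliers bounded by $\tau<1$, and that (4.1) holds. In the arithmetic of section 2, the emulated solver selects the same pivot rows as exact arithmetic, $\|\hat U\|\le2\rho\|A\|$, and $\eta(\hat x)\le10\rho\xi$.*

With $s_L=s_U=\lceil p/t\rceil$ we have $\varepsilon=O(p^2u)$, so (4.1) admits condition numbers up to $u^{-1/2}$ divided by a polynomial factor. If all floating-point operations were exact, extra slices would extend this range indefinitely. We now show that in finite precision they cannot.

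## 5. A family of counterexamples

The construction follows a single piece of fill-in, which we call the *signal*. It has three parts.

- *Filters* cancel the signal in conventional arithmetic. The Ozaki scheme truncates half of the canceling terms, so the signal survives.
- A *cascade* repeatedly amplifies the signal by about $\kappa(A)^2$ and replaces it with its own rounding error. Exact cancellation in both the rows and the columns separates consecutive stages, which keeps $\kappa(A)$ bounded.
- A *tail* is upper triangular until the signal reaches it, and has exponential growth afterward.

### 5.1. Construction

Let $p\ge24$ and $b\ge2$, and put
$$
h=\lfloor p/2\rfloor+1,\qquad\delta=2^{-h}.
$$
Then $1+\delta$ is a floating-point number and $\delta^2<u$. Choose integers $d\ge h+3$ and $J\ge1$, and let
$$
D=2d+(J-1)(2d-2h-4). \tag{5.1}
$$

The *active* indices form groups, in the order
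$$
R_0,\ C_1,\ R_1,\ C_2,\ \dots,\ R_{J-1},\ C_J,\ T.
$$
Within a group, indices are ordered as they are introduced. The diagonal entries of $A$ are 1, and unspecified entries are 0. We describe most other entries by rules.

- A *row rule* $r\leftarrow\sum\lambda_{r'}r'$ sets $a_{rr'}=-\lambda_{r'}$.
- A *column rule* $c\leftarrow\sum\mu_{c'}c'$ sets $a_{c'c}=-\mu_{c'}$.

The indices on the right always precede the one on the left.

**Row groups.** These use row rules and two building blocks.

A *filter* with input $v$ has eight indices with rule $\frac12v$, followed by an output index. The rule for the output is half the sum of the first four indices minus half the sum of the last four. We call the last four *shadowed*.

An *amplifier* with input $v$ has $d$ layers of four indices. Each index in the first layer has rule $\frac12v$. Each later index has as its rule half the sum of the preceding layer.

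The group $R_0$ starts with $v_0$ and $v_k\leftarrow\frac12v_{k-1}$ for $1\le k\le D$. It continues with $dJ$ filters in series, the first having input $v_D$. It ends with an amplifier whose input is the last filter output.

Let $\Sigma_i$ denote half the sum of the last layer of the amplifier in $R_i$. For $1\le i<J$, the group $R_i$ consists of
$$
\begin{aligned}
r_0&\leftarrow\Sigma_{i-1},\\
r_k&\leftarrow\tfrac12r_{k-1}\qquad(1\le k\le h+2),\\
r_{h+3}&\leftarrow\tfrac12r_0+\tfrac12r_h,\\
r_{h+4}&\leftarrow\tfrac12r_{h+3}-\tfrac12r_1,\\
r_{h+5}&\leftarrow\tfrac12r_{h+2}-\tfrac12r_{h+4},
\end{aligned} \tag{5.2}
$$
followed by an amplifier with input $r_{h+5}$. Up to powers of two, the last three rules make the elimination execute Dekker's algorithm for the rounding error of a sum [5].

**Column groups.** The group $C_i$ is given by the column rules
$$
\begin{aligned}
g_0&\leftarrow c_d^-,\\
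g_k&\leftarrow\tfrac12g_{k-1}&&(1\le k\le h),\\
c_0&\leftarrow c_d^-+c_{d+h}^--g_0-g_h,\\
c_k&\leftarrow2c_{k-1}&&(1\le k\le d),\\
c_k&\leftarrow\tfrac12c_{k-1}&&(d<k\le d+p-2).
\end{aligned} \tag{5.3}
$$
A superscript minus refers to $C_{i-1}$, and such terms are omitted when $i=1$. We write $c_*$ for the index $c_0$ of $C_1$, and we start the signal by setting $a_{v_0c_*}=1$.

**The tail.** The group $T$ has indices $q_1,\dots,q_p$, each with row rule $\Sigma_{J-1}$. For $k<p$ we also set
$$
a_{q_kq_p}=1,\qquad a_{c_{d+k-1},q_k}=1,\quad\text{where }c_{d+k-1}\in C_J.
$$

**Padding.** Before each active index we insert $b-1$ indices whose rows and columns are those of the identity. Each panel then contains one active index, in its last position, and $q_p=n$. We make one exception: the padding row just before each shadowed index has an extra entry 1 in column $c_*$.

Counting the indices, and using $D\le2dJ$ and $p<2h\le2d-6$, gives
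$$
n=b\bigl(D+J(14d+2h+p+6)+p-h-5\bigr)\le21bdJ. \tag{5.4}
$$
The largest absolute row sum belongs to the filter outputs, so $\|A\|=5$. The right-hand side is
$$
f=Ae_n+\tfrac14e_n,\qquad\|f\|=\tfrac54.
$$

### 5.2. The condition number

Let $\|Ax\|\le1$, and write $\langle a\rangle$ for any quantity of modulus at most $a$. A row rule in a row group gives $x_r=\sum\lambda_{r'}x_{r'}+\langle1\rangle$.

The input of a filter cancels, so the component of $x$ at its output is $\langle5\rangle$. In (5.2) we have $x_{r_k}=2^{-k}x_{r_0}+\langle2\rangle$ for $k\le h+2$, and then
$$
x_{r_{h+3}}=\tfrac12(1+\delta)x_{r_0}+\langle2\rangle,\qquad
x_{r_{h+4}}=\tfrac14\delta x_{r_0}+\langle3\rangle,\qquad
x_{r_{h+5}}=\langle4\rangle.
$$
Every amplifier therefore has input $\langle5\rangle$. By induction, the components in its $k$th layer are bounded by $4.5\cdot2^{k-1}-1$. It follows that $x_{q_p}$ and all components in the row groups, from the first filter output onward, are bounded by $5\cdot2^d$. Subtracting row $q_p$ from row $q_k$ gives $x_{q_k}=\langle2\rangle$ for $k<p$.

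The equations for the column groups run in the opposite direction. Rows $g_h,\dots,g_0$ give
$$
x_{g_0}=-(1+\delta)x_{c_0}+\langle2\rangle.
$$
For $i<J$, let a superscript plus refer to $C_{i+1}$. Rows $c_{d+p-2},\dots,c_d$ of $C_i$ give
$$
x_{c_d}=x_{g_0^+}+(1+\delta)x_{c_0^+}+\langle2\rangle=\langle4\rangle.
$$
In $C_J$ these rows involve $x_{q_1},\dots,x_{q_{p-1}}$ instead, and give $x_{c_d}=\langle6\rangle$. Since $x_{c_{k-1}}=2x_{c_k}+\langle1\rangle$ for $k\le d$, we obtain $|x_{c_k}|\le7\cdot2^d$ for $0\le k\le d$ in every group.

The remaining components belong to the $g_k$, the $c_k$ with $k>d$, the $v_k$, the first filter, and the padding. They are linked by factors $\frac12$ to components already bounded, and each has modulus at most $(1+\delta)\,7\cdot2^d+6\le2^{d+3}$. Thus $A$ is nonsingular and
$$
\kappa(A)\le40\cdot2^d, \tag{5.5}
$$
independently of $J$.

### 5.3. Propagation of the signal

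Let $\mathcal R$ be the union of the row groups, and let $\mathcal C$ consist of the column groups and the padding. Consider elimination without interchanges.

At every step before the tail, the nonzero multipliers lie in rows $\mathcal R\cup T$, and the off-diagonal nonzeros of the pivot row lie in columns $\mathcal C\cup T$. Only the block $(\mathcal R\cup T)\times(\mathcal C\cup T)$ is modified, so this property persists from step to step. In particular, all these pivots equal 1.

For a position $(r,c)$ in this block but outside $T\times T$, let $z_{rc}$ be its final value. This is an entry of $U$ if $r<c$ and of $L$ otherwise. It satisfies
$$
z_{rc}=a_{rc}-\sum_{\substack{r'\in\mathcal R\\ r'<\min(r,c)}}a_{rr'}z_{r'c}
-\sum_{\substack{c'\in\mathcal C\\ c'<\min(r,c)}}z_{rc'}a_{c'c}. \tag{5.6}
$$
For $i<J$, the *receiver* of $C_i$ is the index $r_0$ of $R_i$. Every index of $T$ is a receiver of $C_J$. Starting from $z_{v_0c_*}=1$, the signal moves as follows for $i=1,\dots,J$.

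1. It runs down columns $g_0$ and $c_0$ of $C_i$ through $R_{i-1}$, following the row rules.
2. The rule $\Sigma_{i-1}$ passes it to each receiver of $C_i$. It runs along that row through $C_i$, following the column rules. The terms with a superscript minus contribute nothing in this row.
3. If $i<J$, the terms of $C_{i+1}$ with a superscript minus place $z_{r_0c_d}$ in column $g_0^+$ and $z_{r_0c_d}+z_{r_0c_{d+h}}$ in column $c_0^+$. If $i=J$, the value $z_{q,c_{d+k-1}}$ is subtracted from entry $(q,q_k)$, for $q\in T$ and $k<p$.

Apart from $a_{v_0c_*}$, the only entries that link different groups are those used in steps 2 and 3. The padding columns receive no signal. Induction on (5.6) therefore shows that all other $z_{rc}$ vanish. This depends only on the sparsity pattern, so it remains true when each term is multiplied by an error factor.

### 5.4. Conventional arithmetic

In exact arithmetic $z_{v_kc_*}=2^{-k}$. The output of the first filter is a sum of four copies of $2^{-D-2}$ and four copies of $-2^{-D-2}$. The signal therefore stops, and the tail remains upper triangular. These operations are also exact in floating-point arithmetic, in any order.

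All multipliers are $0$ or $\pm\frac12$, so we may take $\tau=\frac12$. Eliminating an entry $a_{rk}$ changes at most one other entry of row $r$, by at most $|a_{rk}|$. Hence $\rho=1$.

Success does not depend on this exactness. Consider any *componentwise perturbed elimination*
$$
\hat z_{ij}=a_{ij}(1+\theta_{ij0})-\sum_{k<\min(i,j)}\hat l_{ik}\hat u_{kj}(1+\theta_{ijk}),
\qquad|\theta_{ijk}|\le2^{-8}, \tag{5.7}
$$
where $\hat u_{ij}=\hat z_{ij}$ for $i\le j$ and $\hat l_{ij}=\hat z_{ij}/\hat z_{jj}$ for $i>j$. If $nu\le2^{-10}$, this includes every pattern of rounding errors in the standard model. It also leaves room for relative perturbations of size $2^{-10}$ in the entries of $A$, and for update errors bounded by $2^{-10}|L_{21}||U_{12}|$.

Under (5.7), each term of (5.6) acquires at most two factors $1+\theta$ and one reciprocal of such a factor. Their product is within $2^{-6}$ of 1. Put $\lambda=1+2^{-6}$.

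A halving step does not increase the signal, and the signal at $v_D$ is at most 1 in modulus. A filter has four paths of weight $\frac14$ and four of weight $-\frac14$, each of length two. Its gain is therefore at most
$$
(1+2^{-6})^2-(1-2^{-6})^2=2^{-4}.
$$
The first amplifier receives at most $2^{-4dJ}$.

For the cascade we ignore all cancellation. Starting from an amplifier input, the largest signal grows by at most

- $(2\lambda)^d$ in reaching the receiver,
- $1+2\lambda$ in forming column $c_0$,
- $(2\lambda)^d$ in reaching column $c_d$,
- $2\lambda$ in passing to the next column group or to the tail, and
- $\lambda^3$ in (5.2).

The product of these factors is at most $(2\lambda)^{2d+3}\le2^{3d}$. Every signal after the last filter, including each change to the tail, is thus bounded by $2^{-4dJ}2^{3dJ}\le\zeta:=2^{-d}$.

Since $d\ge16$ and $p\le2d$, we have $p\zeta\le2^{-11}$. Number the tail from 1 to $p$. We claim that, for $k<p$,
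$$
|\hat z_{ik}|\le2\zeta\quad(i\ne k),\qquad|\hat z_{kk}-1|\le2^{-8}+2\zeta.
$$
If these bounds hold at earlier steps, the earlier tail multipliers are at most $3\zeta$. Their contribution to (5.7) is then at most $7p\zeta^2\le\zeta$, which proves the claim. The same induction bounds the distance from 1 of each entry in the last column by $2^{-8}+7p\zeta\le2^{-7}$.

Every multiplier is now bounded by $\lambda/2<0.51$, so partial pivoting makes no interchanges. A row contains at most $4d$ signal entries, and the largest row sums occur at the filter outputs for $\hat L$ and in the column groups for $\hat U$. They give
$$
\|\hat L\|\le5.1,\qquad\|\hat U\|\le3.6. \tag{5.8}
$$

In the standard model, the computed solution satisfies $(A+\Delta A)\hat x=f$ with $|\Delta A|\le\gamma_{3n}|\hat L||\hat U|$ [7, Thm. 9.4]. For $nu\le2^{-10}$, (5.8) gives $\eta(\hat x)\le4\gamma_{3n}$, and the HPL measure is below 7.

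### 5.5. Emulated arithmetic

Suppose that every update uses $s_L\ge1$ and
$$
h<s_Ut\le D+1. \tag{5.9}
$$
Each $L_{21}$ has at most one nonzero column. We will see that its nonzero entries are signed powers of two, so (3.2) applies. Unless the active index is shadowed, each column of $U_{12}$ has at most one nonzero entry. We will see that this entry has at most $h+1$ significant bits, so the product is exact.

**The filters.** The signal at $v_D$ is $2^{-D}$, and the eight indices of the first filter each receive $2^{-D-1}$. In a shadowed panel, column $c_*$ of $U_{12}$ also contains the padding entry 1. Its scale is 2, so its entries are truncated to multiples of $2^{1-s_Ut}\ge2^{-D}$.

The four negative terms are therefore lost, and the filter output is $2^{-D}$. The same happens in every filter.

**The cascade.** An amplifier followed by its rule $\Sigma_i$ multiplies the signal by $2^{d-1}$. Its partial sums are 1, 2, 3, or 4 times a power of two, so they are exact. If the signal in column $g_0$ is zero, the next column group multiplies the signal by $2^d$ between $c_0$ and $c_d$.

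Let $\sigma_i$ be the signal in column $c_d$ of $C_i$, in a receiver row. Then
$$
\sigma_1=2^{2d-1-D}.
$$
For $i<J$, suppose that $\sigma=\sigma_i$ is a power of two. Step 3 of section 5.3 and the rules (5.2) give the following values.

| Row | Column $g_0^+$ | Column $c_0^+$ |
|---|---|---|
| $r_k$, $0\le k\le h+2$ | $2^{-k}\sigma$ | $2^{-k}(1+\delta)\sigma$ |
| $r_{h+3}$ | $(1+\delta)\sigma/2$ | $(1+2\delta)\sigma/2$ |
| $r_{h+4}$ | $\delta\sigma/4$ | $\delta\sigma/4$ |
| $r_{h+5}$ | $0$ | $\delta^2\sigma/8$ |

Each entry is a sum of at most two exact products. The only inexact sum is in position $(r_{h+3},c_0^+)$, where $1+2\delta+\delta^2$ rounds to $1+2\delta$ because $\delta^2<u$.

The next amplifier thus carries no signal in column $g_0^+$, and
$$
\sigma_{i+1}=2^{2d-1}\cdot\frac{\delta^2\sigma_i}{8}=2^{2d-2h-4}\sigma_i.
$$
By (5.1), the $\sigma_i$ increase to $\sigma_J=\frac12$. Every nonzero multiplier so far is a signed power of two of modulus at most $\frac12$, so there are no interchanges.

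**The tail.** In each tail row, the signal in column $c_{d+k-1}$ is $2^{-k}$. After $\ell$ elimination steps within the tail, its entries are, for $i,k>\ell$,
$$
\begin{cases}
1-2^{\ell-k},&i=k<p,\\
-2^{\ell-k},&i\ne k,\ k<p,\\
2^\ell,&k=p.
\end{cases} \tag{5.10}
$$
For $\ell=0$ this follows from step 3 of section 5.3. If it holds for some $\ell<p-1$, the next pivot is $\frac12$ and the tail entries below it are $-\frac12$. There is no interchange, and the multipliers are $-1$. Adding the pivot row to the later rows gives (5.10) for $\ell+1$. All these numbers are representable, and the nonzero entries of $L_{21}$ and $U_{12}$ are signed powers of two.

The tail now has the lower triangular factor of Wilkinson's growth matrix [15], as in the family of Higham and Higham [8]. The last column of $\hat U$ contains $1,2,\dots,2^{p-1}$ in the tail rows and zeros elsewhere.

**The substitutions.** Forward substitution gives zero outside the tail. It gives $\hat y_{q_k}=2^{k-1}$ exactly for $k<p$, and it computes $\hat y_n$ by adding
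$$
\tfrac54,\ 1,\ 2,\ \dots,\ 2^{p-2}.
$$
In any order, each partial sum has the form $N$ or $N+\frac14$, for an integer $N\le2^{p-1}$. Such a number is either representable or rounds to $N$. Hence $\hat y_n=2^{p-1}$.

We conclude that $\hat y=\hat Ue_n$, so back substitution returns $\hat x=e_n$. The residual has norm $\frac14$, and
$$
\eta(\hat x)=\frac{1/4}{5+5/4}=\frac1{25}.
$$

If $J=1$, every nonzero entry of every $U_{12}$ is a signed power of two, and the lower bound in (5.9) is unnecessary. If instead $s_Ut\ge D+2$ in every update, the shadowed entries are retained, and the factorization is the exact one of section 5.4.

### 5.6. Discussion

We collect what has been proved.

**Theorem 5.1.** *Assume the arithmetic of section 2 and the solvers of section 3. Let $p\ge24$, $b\ge2$, $d\ge h+3$, and $J\ge1$. The system of section 5.1 has order $n\le21bdJ$ and the following properties.*

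1. *Every nonzero entry of $A$ has modulus $\frac12$, $1$, or $2$, and $\kappa(A)\le40\cdot2^d$. Exact partial pivoting has $\rho=1$ and $\tau=\frac12$.*
2. *The conventional factorization is exact. Every perturbed elimination (5.7) needs no interchanges and satisfies (5.8). If $nu\le2^{-10}$, the conventional solver has HPL measure below 7 for all rounding errors allowed by the standard model.*
3. *If $h<s_Ut\le D+1$ in every update, then, for any $s_L$, the emulated solver has $\hat u_{nn}=2^{p-1}$ and $\eta(\hat x)=1/25$. It fails the HPL test when $nu\le2^{-10}$. The restriction $h<s_Ut$ can be dropped if $J=1$.*
4. *If $s_Ut\ge D+2$ in every update, the emulated factorization is exact.*

Given $s_U$, take $d=h+3$ and $J=\max\{1,\lceil s_Ut/2\rceil-d+1\}$. Then $D\ge s_Ut$, and either $J=1$ or $s_Ut>h$. Also $d\le p$ and $2^d\le16u^{-1/2}$. This gives the following consequence.

**Corollary 5.2.** *Let $p\ge24$ and $b\ge2$, with an unbounded exponent range. For every $s_L$ and $s_U$ there is a system with*
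$$
n\le21\,b\,p\,s_Ut,\qquad\kappa(A)\le640\,u^{-1/2},
$$
*which has properties 1 and 2 of Theorem 5.1 and on which the emulated solver has backward error $1/25$.*

**Sharpness of the threshold.** Fix $b$ and $t$, and let $s_L=s_U\ge p/t$ grow like any polynomial in $p$. Then $n$ and $\varepsilon/u$ are polynomially bounded in $p$. For every $\alpha<2$, the quantity $\kappa(A)^\alpha(u+\varepsilon)$ tends to zero exponentially, while the backward error stays at $1/25$. The square in (4.1) therefore cannot be lowered, even at the cost of an arbitrary polynomial factor in $n$.

**The number of slices.** The bound in [1] contains the term $2^{-s_Bt}\kappa_B$, where $\kappa_B$ is twice the largest ratio between moduli in a column of the right operand. If the ratios are taken over nonzero entries, the shadowed updates have $\kappa_B=2^{D+2}$. For a fixed $s_U>h/t$ and $nu\le2^{-10}$, our system passes the HPL test if and only if
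$$
2^{-s_Ut}\kappa_B\le1.
$$
Thus the $\log_2\kappa_B$ bits requested by the componentwise analysis can all be necessary for a normwise residual test.

The entries of $A$ give no warning of this dynamic range. Nor does the factorization residual. Its nonzero entries have modulus $2^{-D}$ at the filter outputs and $\delta^2\sigma_i/2$ in the rows $r_{h+3}$, with at most one in each row. Hence $\|A-\hat L\hat U\|<u$. The failure is visible in the size of $\hat U$ and in the final residual.

**Other schemes.** Section 5.5 uses only (3.2). It therefore applies to any method that truncates to the same block fixed-point form and multiplies the results exactly. This includes the modular scheme of [12], if it uses this scaling and exact reconstruction.

**Binary64.** Here $p=53$ and $h=27$. The matrix entries and products in section 5.5 are multiples of $2^{-D-2}$ and are at most $2^{52}$, so there is no underflow or overflow when $D\le1020$. Underflow in the conventional substitutions adds only a negligible absolute error to the residual.

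The table lists some instances with $t=7$ and the block size $b=10$ used in [1]. Its entries are evaluated from (5.1), (5.4), (5.5), and the HPL measure $1/(50nu)$; they are not experimental results.

| $d$ | $J$ | $n$ | Bound on $\kappa(A)$ | Failing $s_U$ | Emulated HPL measure |
|---|---|---|---|---|---|
| 30 | 1 | 6,140 | $4.3\times10^{10}$ | 1 to 8 | $2.9\times10^{10}$ |
| 38 | 4 | 27,310 | $1.1\times10^{13}$ | 4 to 18 | $6.6\times10^{9}$ |
| 30 | 34 | 182,690 | $4.3\times10^{10}$ | 4 to 18 | $9.9\times10^{8}$ |
| 30 | 481 | 2,574,140 | $4.3\times10^{10}$ | 4 to 145 | $7.0\times10^{7}$ |

## 6. Conclusion

For matrices with modest growth and well separated pivots, slices covering the working precision preserve the stability of partial pivoting up to condition numbers of order $u^{-1/2}$, apart from polynomial factors. At that order, rounding errors can amplify an arbitrarily small truncation error until the solution is lost. Only the exponent range limits the number of slices that our examples defeat. Componentwise accurate updates prevent the growth on these examples, which supports data-dependent slice selection even when only a normwise residual is required.

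The examples are worst-case constructions with a chosen right-hand side. They make no claim about the random matrices used in HPL, and they do not cover iterative refinement or complete pivoting. It also remains open to close the polynomial gap between (4.1) and Corollary 5.2.

## References

[1] A. Abdelfattah, J. Dongarra, M. Fasi, M. Mikaitis, and F. Tisseur, *Analysis of floating-point matrix multiplication computed via integer arithmetic*, arXiv:2506.11277, 2025.

[2] A. Barrlund, *Perturbation bounds for the $LDL^H$ and LU decompositions*, BIT, 31 (1991), pp. 358–363.

[3] C. Brower, P. Caday, and J. Gunnels, *Providing accuracy guarantees for the fixed-point emulation of matrix multiplication*, arXiv:2611.19008, 2026.

[4] E. Carson and Y. Ma, *Adaptive accuracy-driven splitting in Ozaki matrix multiplication and application to block LU factorization*, arXiv:2611.03158, 2026.

[5] T. J. Dekker, *A floating-point technique for extending the available precision*, Numer. Math., 18 (1971), pp. 224–242.

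[6] J. W. Demmel and N. J. Higham, *Stability of block algorithms with fast level-3 BLAS*, ACM Trans. Math. Software, 18 (1992), pp. 274–291.

[7] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[8] N. J. Higham and D. J. Higham, *Large growth factors in Gaussian elimination with pivoting*, SIAM J. Matrix Anal. Appl., 10 (1989), pp. 155–164.

[9] P. Luszczek et al., *Performance and numerical aspects of decompositional factorizations with FP64 floating-point emulation in INT8*, preprint, 2025.

[10] H. Ootomo, K. Ozaki, and R. Yokota, *DGEMM on integer matrix multiplication unit*, Int. J. High Perform. Comput. Appl., 38 (2024), pp. 297–313.

[11] K. Ozaki, T. Ogita, S. Oishi, and S. M. Rump, *Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications*, Numer. Algorithms, 59 (2012), pp. 95–118.

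[12] K. Ozaki, Y. Uchino, and T. Imamura, *Ozaki Scheme II: A GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique*, arXiv:2504.08009, 2025.

[13] A. Schwarz et al., *Guaranteed DGEMM accuracy while using reduced precision tensor cores through extensions of the Ozaki scheme*, arXiv:2511.13778, 2025.

[14] G. W. Stewart, *On the perturbation of LU, Cholesky, and QR factorizations*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1141–1145.

[15] J. H. Wilkinson, *Error analysis of direct methods of matrix inversion*, J. ACM, 8 (1961), pp. 281–330.

[16] E. Zhang, *Accurate products, inaccurate inverse: Emulated FP64 BLAS in blocked triangular inversion*, arXiv:2611.31030, 2026.
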